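# Synchronizing and Staggering in Randomized Contract Scheduling with Many Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Contract scheduling turns algorithms that need their time budget in advance into a system that can be interrupted at any moment. For one problem and one processor, the optimal randomized acceleration ratio was recently shown to be $R^*\approx2.455$. We study $n$ problems on $m$ processors, and judge a schedule by the expected contract length available for its worst-served problem. First, we prove that the optimal randomized ratio is at least $(n/m)R^*$, with equality if and only if $m$ divides $n$. The bound is then attained by rounds of equal-length contracts. On one processor, exponential schedules, although optimal among deterministic ones, are strictly suboptimal for every $n\ge2$, however their base and scale are randomized. We then consider a predicted interruption time. On one processor, with ratios divided by $n$, the optimal consistency $C$ at robustness $R\ge8$ satisfies $1-1/C=\frac1{2R}+\Theta(\frac1{nR}+\frac1{R^2})$. The single-problem coefficient $\ln2$ therefore falls to $1/2$ as $n$ grows. Finally, on one processor and without predictions, we find an optimal schedule for every continuous increasing loss of the ratio that is concave or convex. Equal-length rounds are optimal in the first case, and exponential schedules in the second.

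## 1 Introduction

An interruptible system often has several tasks to attend to. A diagnostic tool may monitor several conditions, and a planner may need a route for every vehicle in a fleet. When the computation is stopped, such a system is frequently only as good as its weakest answer.

Suppose that each task is solved by a *contract algorithm*, which receives its running time as input and returns nothing before that time has elapsed. Russell & Zilberstein (1991) made such algorithms interruptible by running them repeatedly with growing budgets, called contracts. Given a schedule $X$ for $n$ problems on $m$ identical processors, let $\ell_p(X,T)$ be the length of the longest contract for problem $p$ completed by time $T$, and put
$$\ell(X,T)=\min_p\ell_p(X,T).$$
The *acceleration ratio* of a deterministic schedule is $\sup_TT/\ell(X,T)$. Its optimal value is $\frac nm(1+\frac mn)^{1+n/m}$ (Zilberstein et al., 2003; Bernstein et al., 2003; López-Ortiz et al., 2014). This value is attained by an *exponential* schedule, which serves the problems in turn and multiplies the length by a fixed factor after each contract. On one processor, the value is $4$ for $n=1$ and $(e+o(1))n$ for large $n$.

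For a randomized schedule, we use the ratio
$$R(X)=\sup_{T>0}\frac{T}{\mathbb E[\ell(X,T)]}.\tag{1}$$
For $n=m=1$, Angelopoulos (2015) showed that a randomly shifted exponential schedule achieves
$$R^*=\min_{b>1}\frac{b^2\ln b}{(b-1)^2}\approx2.455,$$
and Anonymous (2026) proved this optimal. The latter work also studied schedules that receive a prediction of $T$. It showed that consistency $C$ and robustness $R$ satisfy $1-1/C\ge(\ln2)/R$, and gave a nearly matching schedule. It proposed two further directions: randomized scheduling of several problems and processors, and a randomized counterpart of the theorem of Gal (1980) on the optimality of exponential strategies.

Our starting point is that $R^*<e$. A scheduler can treat $n$ problems as one, by giving them equal lengths in every round. Deterministically, this yields ratio $4n$, well above the optimum for large $n$. With a random shift it yields $2.455n$, whereas exponential schedules remain near $en$. Randomization thus reverses the ranking of the two designs, which leads us to ask whether some other schedule beats both.

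### 1.1 Contribution

We first consider the agnostic setting. Every randomized schedule has ratio at least $(n/m)R^*$, and this is the optimal value exactly when $m$ divides $n$ (Theorem 3). For all $n$ and $m$, the bound is within an additive $R^*$ of the optimum (Theorem 1). On one processor, every distribution over exponential schedules is strictly suboptimal once $n\ge2$ (Proposition 4). Hence the conclusion of Gal's theorem does not survive randomization under (1).

We then turn to predictions, with ratios divided by $n/m$. We prove that $R\ge C^2/(2(C-1))$ for all $n$ and $m$ (Theorem 5). For one processor and $R\ge8$, we determine the leading term of the optimal tradeoff, and the order of the remainder in both $n$ and $R$ (Corollary 7). For $n\ge3$ and large $R$, the tradeoff is strictly better than with one problem, and equal-length rounds are no longer optimal.

Last, we identify what makes each design optimal. On one processor, let the objective be the expected value of a continuous increasing function of $T/\ell(X,T)$. Equal-length rounds are optimal for every concave function, and exponential schedules for every convex one (Theorem 8).

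Our main tool is a change of variable, from the interruption time to the contract length that all problems have reached. In this variable, the minimum over problems becomes a sum of single-problem costs. Convexity then decides whether these costs should peak together or at different points.

### 1.2 Further Related Work

Earlier randomized results for several problems fix the queried problem independently of the random choices. Angelopoulos (2015) gave an upper bound on $T/\mathbb E[\ell_p]$ for one processor. Guo et al. (2026) showed that the optimal bound on $\mathbb E[T/\ell_p]$ is that of an exponential schedule, for all $n$ and $m$. Their result includes the case of Theorem 8 with one problem and a linear loss. In (1), the minimum is inside the expectation. This models a system that needs all its answers, or a query chosen after the outcome is seen. Our lower bounds concern this measure.

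Equal-length rounds amount to composing the problems into one contract algorithm before scheduling it, in the spirit of Zilberstein & Russell (1996). Angelopoulos (2015) used such rounds in a preemptive model. The single-problem costs in our analysis are those of *online bidding* (Chrobak et al., 2008), a connection noted for $n=m=1$ by Angelopoulos & López-Ortiz (2020). For randomized bidding with a prediction, the optimal consistency is $1+\frac1{2R}+O(R^{-2})$ (Degryse et al., 2026; Lee et al., 2026), so the coefficient $1/2$ also arises there. The log-uniform adversary and the telescoping estimate in Lemma 10 follow Anonymous (2026).

## 2 Bounds for Agnostic Scheduling of Many Problems

A contract consists of a problem, a processor, a nonnegative start time and a positive length. A deterministic schedule is a countable set of contracts that do not overlap on any processor. Idle time is allowed, and so are infinitely many short contracts near time $0$. We set $\ell_p=0$ while $p$ has no completed contract. A randomized schedule is a distribution over deterministic ones under which each $\ell(X,T)$ is measurable.

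Let $\theta=n/m$. We mostly work in *normalized time* $t=T/\theta$, and write
$$\lambda(t)=\ell(X,\theta t).$$
The processors supply $nt$ units of work by normalized time $t$, so $\lambda(t)\le t$. Let $R_{n,m}$ be the infimum of (1) over randomized schedules.

### 2.1 Upper bound

Fix $b>1$, and let $\xi$ be uniform on $[0,1)$. We define two schedules.

- The *batch schedule* has a round for each $i\in\mathbb Z$. Round $i$ gives every problem a contract of length $b^{i+\xi}$, and takes time $\lceil\theta\rceil b^{i+\xi}$.
- The *shifted exponential schedule*, for $m=1$, has a contract for each $i\in\mathbb Z$. It has length $b^{i+\xi}$ and serves problem $i\bmod n$.

In the second schedule, contract $i$ ends at time $b^{i+1+\xi}/(b-1)$. Between the ends of contracts $i+n-1$ and $i+n$, we have $\ell=b^{i+\xi}$. Hence, for every $t>0$,
$$\frac t{\lambda(t)}\text{ is log-uniform on }[Q_n(b),\,bQ_n(b)],\qquad Q_n(b)=\frac{b^n}{n(b-1)}.\tag{2}$$
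Integration shows that its acceleration ratio is $b^{n+1}\ln b/(b-1)^2$. The batch schedule behaves like the case $n=1$, slowed down by the factor $\lceil\theta\rceil$. This proves the following.

**Theorem 1.** *For all $n$ and $m$, the batch schedule with the best base has acceleration ratio $\lceil n/m\rceil R^*$.*

### 2.2 Lower bound

Fix a deterministic schedule. At most $mT/x$ contracts of length at least $x$ end by time $T$. Consequently, each $\ell_p$ is nondecreasing and right-continuous. It takes finitely many values on each compact interval where it is positive.

A *record* of $p$ is a positive value taken by $\ell_p$. We identify it with a contract whose completion first produces that value. For a *level* $u>0$, let $\tau(u)$ be the first normalized time at which $\lambda\ge u$. When $\tau(u)$ is finite, define
$$\sigma_p(u)=(\text{sum of the records of }p\text{ below }u)+(\text{smallest record of }p\text{ that is at least }u).$$

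**Lemma 2.** *If $\tau(u)$ is finite, then $\tau(u)\ge\frac1n\sum_p\sigma_p(u)$.*

*Proof.* The contracts counted in the sums $\sigma_p(u)$ are distinct, and all end by normalized time $\tau(u)$. Their total length is therefore at most $n\tau(u)$. □

**Theorem 3.** *For all $n$ and $m$, we have $R_{n,m}\ge(n/m)R^*$. Equality holds if and only if $m$ divides $n$.*

*Proof sketch.* Against a log-uniform interruption, the reward is $\int du/\tau(u)$, up to boundary terms. By Lemma 2 and convexity, this is at most the mean of $n$ single-problem rewards. Near-equality forces rounds of almost equal contracts, with almost no idle time and almost no unfinished work between rounds. Such rounds exist only if $m$ divides $n$. Appendix A gives the full proof. □

An exponential schedule on one processor has lengths $(ab^i)_{i\in\mathbb Z}$, and serves the problems cyclically without idle time.

**Proposition 4.** *Let $m=1$. The best acceleration ratio of a distribution over exponential schedules is*
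$$E_n=\min_{b>1}\frac{b^{n+1}\ln b}{(b-1)^2}.$$
*Moreover, $E_n>nR^*$ for all $n\ge2$, and $E_n=(e+o(1))n$.*

The table lists the resulting values on one processor.

| $n$ | Deterministic optimum | Randomized exponential | Randomized optimum |
|---|---|---|---|
| 1 | 4 | 2.455 | 2.455 |
| 2 | 6.750 | 5.320 | 4.911 |
| 3 | 9.481 | 8.078 | 7.366 |
| 10 | 28.53 | 27.16 | 24.55 |
| large | $\sim2.718n$ | $\sim2.718n$ | $2.455n$ |

## 3 The Learning-Augmented Setting

The scheduler now receives a prediction $\widehat T$. By scaling, we may assume that it corresponds to normalized time $1$. We define consistency and robustness by
$$\mathrm{cons}(X)=\frac1{\mathbb E[\lambda(1)]},\qquad\mathrm{rob}(X)=\sup_{t>0}\frac t{\mathbb E[\lambda(t)]}.$$
When $m$ divides $n$, these compare $X$ with the best schedule that knows the interruption time. We call $X$ *$R$-robust* if $\mathrm{rob}(X)\le R$.

On one processor, a schedule made of equal-length rounds is a single-problem schedule in normalized time. Theorem 3 of Anonymous (2026) therefore gives, for every $R$-robust schedule of this form,
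$$1-\frac1{\mathrm{cons}(X)}\ge\frac{\ln2}R.\tag{3}$$
We show how far general schedules can go below this bound.

### 3.1 Lower bound

**Theorem 5.** *Let $X$ be an $R$-robust randomized schedule, and let $C=\mathrm{cons}(X)$.*

*(a) For all $n$ and $m$, we have $C>1$ and $R\ge\dfrac{C^2}{2(C-1)}$. In particular, $1-\dfrac1C\ge\dfrac1{2R}+\dfrac1{4R^2}$.*

*(b) If $m=1$, then also $1-\dfrac1C\ge\dfrac1{2R}+\dfrac1{16nR}$.*

*Proof sketch.* Lemma 2 implies that $\int_0^1\lambda(t)\,dt\le\lambda(1)-\lambda(1)^2$ for every deterministic schedule. Taking expectations gives (a). For (b), a schedule with $\lambda(1)$ close to $1$ can raise $\lambda$ only near multiples of $1/n$, and we reweight the interruption times to exploit this. See Appendix B.1. □

### 3.2 Upper bound

**Theorem 6.** *Let $m=1$, $n\ge1$ and $R\ge8$. There is an $R$-robust randomized schedule whose consistency $C$ satisfies*
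$$1-\frac1C\le\frac1{2R}+\frac1{2nR}+\frac1{4R^2}+O\!\left(\frac{\ln R}{R^3}\right),$$
*where the implied constant is absolute.*

*Proof sketch.* The schedule draws a number $k$, and gives $n-k$ problems their final contracts at once. The other $k$ problems receive short provisional contracts, followed by their final ones. All problems then have an answer before the predicted time, although only $k$ of them are solved twice. See Appendix B.2. □

Theorems 5 and 6 combine as follows. The last assertion uses $\frac12+\frac1{2n}\le\frac23<\ln2$ for $n\ge3$.

**Corollary 7.** *Let $C_n(R)$ be the infimum consistency of $R$-robust randomized schedules for $n$ problems on one processor. Uniformly over $n\ge1$ and $R\ge8$,*
$$1-\frac1{C_n(R)}=\frac1{2R}+\Theta\!\left(\frac1{nR}+\frac1{R^2}\right).$$
*For $n\ge R^2$, this quantity equals $\frac1{2R}+\frac1{4R^2}+O(R^{-3}\ln R)$. For $n\ge3$ and all sufficiently large $R$, it is strictly below the bound (3) for equal-length rounds.*

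## 4 Concave and Convex Losses

We return to the agnostic setting, on one processor. A *loss* is a continuous, strictly increasing function $\phi:[1,\infty)\to\mathbb R$, extended to $\infty$ by its limit. The *$\phi$-cost* of a schedule is
$$\sup_{t>0}\mathbb E\big[\phi(t/\lambda(t))\big].$$
Minimizing (1) corresponds to the concave loss $\phi(r)=-1/r$. By (2), the shifted exponential schedule has cost
$$G_n(b)=\frac1{\ln b}\int_{Q_n(b)}^{bQ_n(b)}\phi(r)\frac{dr}r,$$
and the batch schedule has cost $G_1(b)$. Each $G_n$ attains its minimum, because it is continuous, is smaller than $\phi(\infty)$, and tends to $\phi(\infty)$ as $b\to1$ or $b\to\infty$.

**Theorem 8.** *Let $m=1$, and let $\phi$ be a loss.*

*(a) If $\phi$ is concave, the optimal $\phi$-cost over all randomized schedules is $\min_bG_1(b)$. It is attained by a batch schedule.*

*(b) If $\phi$ is convex, the optimal $\phi$-cost is $\min_bG_n(b)$. It is attained by a shifted exponential schedule.*

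*If $n\ge2$ and the concavity or convexity is strict, the other of the two families is strictly suboptimal.*

*Proof sketch.* Part (a) combines Lemma 2 with Jensen's inequality and a rearrangement argument. For (b), we compare $\phi$ with its chord over the range of ratios of the best exponential schedule. This gives a lower bound on each step that telescopes. See Appendix C. □

For example, suppose that a contract of length $x$ leaves an error of $x^{-\nu}$. The largest error among the problems, divided by the error achievable with a known interruption time, is $(t/\lambda(t))^\nu$. The problems should thus be synchronized if $0<\nu<1$, as in Monte Carlo estimation, and staggered if $\nu>1$. At $\nu=1$ both designs are optimal, and the optimal value of $\sup_T\mathbb E[T/\ell(X,T)]$ is exactly $en$.

## 5 Conclusion

When $m$ divides $n$, the constant $R^*$ remains exact for the worst of $n$ problems, after scaling by $n/m$. The constant $\ln2$ behaves differently: on one processor, it decreases to $1/2$ in the limit of many problems. On one processor, exponential schedules remain optimal for convex losses, but fail for every strictly concave loss once $n\ge2$.

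Three questions remain. We have not determined $R_{n,m}$ when $m$ does not divide $n$. For fixed $n\ge2$, we only place the coefficient of $1/R$ in the tradeoff between $\frac12+\frac1{16n}$ and $\frac12+\frac1{2n}$. Finally, Theorem 8 does not cover losses that are neither concave nor convex.

## A Supplementary Material for Section 2

### A.1 Reduction to deterministic schedules

**Lemma 9.** *Let $\psi$ be a loss that is nonnegative for large arguments. Suppose that every deterministic schedule with unbounded $\lambda$ has a time $t_0$ with $\lambda(t_0)>0$ and*
$$\inf_{t\ge t_0}\int_{t_0}^t\psi\!\left(\frac s{\lambda(s)}\right)\frac{ds}s>-\infty.\tag{4}$$
*Then every randomized schedule satisfies $\sup_{t\ge t_1}\mathbb E[\psi(t/\lambda(t))]\ge0$ for every $t_1>0$.*

*Proof.* We always have $\psi(s/\lambda(s))\ge\psi(1)$, and this function is locally bounded where $\lambda>0$. Hence (4) also holds with $t_1$ in place of $t_0$. It holds for schedules with bounded $\lambda$ too, since their integrand is eventually nonnegative. Thus, for every deterministic schedule, the average
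$$\frac1{\ln(t/t_1)}\int_{t_1}^t\psi\!\left(\frac s{\lambda(s)}\right)\frac{ds}s$$
is at least $\psi(1)$ and has nonnegative lower limit. By Fatou's lemma, its expectation has nonnegative lower limit. Exchanging expectation and integral proves the claim. □

In particular, our agnostic lower bounds remain valid if early interruptions are excluded.

Now fix a deterministic schedule with unbounded $\lambda$. Terms written $O(1)$ may depend on this schedule, but not on $t$. For a problem $p$, list its records from some point on as $x_0<x_1<\cdots$. We choose $x_0\ge1$ so that it is not the smallest record of $p$. Put
$$y_i=\sigma_p(x_i),\qquad z_i=x_i/y_i\in(0,1),\qquad h_i=-\ln(1-z_i).$$
For $i\ge1$, we have $y_i=y_{i-1}+x_i$ and $h_i=\ln(y_i/y_{i-1})$. Moreover, $\sigma_p=y_i$ on $(x_{i-1},x_i]$.

### A.2 Proof of Theorem 3

Let $\kappa=1/R^*$. The substitution $z=1-1/b$ gives
$$\kappa=\max_{0<z<1}\frac{z^2}{-\ln(1-z)}.$$
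Let $\kappa_0$ be the supremum of the same function over $(0,3/5]$. Its derivative has the sign of $-2\ln(1-z)-z/(1-z)$. This expression vanishes at $0$, increases up to $1/2$, decreases afterwards, and is positive at $3/5$. Hence $\kappa_0<\kappa$, and so $\kappa_1:=\sqrt{\kappa\kappa_0}<\kappa$.

Take $t$ large enough that $U=\lambda(t)$ exceeds the record $x_0$ of every problem. Call an index $i\ge2$ *steep* if $z_{i-1},z_i\ge3/5$. Let $M_p$ be the number of steep indices of $p$ with $x_i\le U$.

**Lemma 10.** *For every problem $p$,*
$$\int_1^U\frac{du}{\sigma_p(u)}\le\min\{\kappa\ln t,\ \kappa_1\ln t+M_p\}+O(1).$$

*Proof.* Let $N$ be the largest index with $x_N\le U$. The integral over $(x_N,U]$ is at most $1$. The integral over $(x_{i-1},x_i]$ is
$$\frac{x_i-x_{i-1}}{y_i}=z_i-z_{i-1}+z_{i-1}z_i.$$
So the whole integral is at most $\sum_{i=1}^Nz_{i-1}z_i+O(1)$. Since $z_i^2\le\kappa h_i$,
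$$z_{i-1}z_i\le\kappa\sqrt{h_{i-1}h_i}\le\kappa\,\frac{h_{i-1}+h_i}2.$$
If $i\ge2$ is not steep, the same estimate holds with $\kappa_1$ in place of $\kappa$. In every case, $z_{i-1}z_i\le1$. Finally, Lemma 2 gives $y_N\le n\tau(U)\le nt$. Thus $\sum_{i=0}^Nh_i=h_0+\ln(y_N/y_0)\le\ln t+O(1)$, and both bounds follow. □

**The lower bound.** Define
$$\Delta(u)=\frac1n\sum_q\frac u{\sigma_q(u)}-\frac u{\tau(u)}.$$
Lemma 2 and the inequality between the harmonic and arithmetic means give $\Delta\ge0$. Since $\lambda(s)=\int_0^\infty\mathbf 1[\tau(u)\le s]\,du$, Tonelli's theorem yields
$$A(t):=\int_1^t\frac{\lambda(s)}{s^2}\,ds\le1+\int_1^U\frac{du}{\tau(u)}=1+\frac1n\sum_q\int_1^U\frac{du}{\sigma_q(u)}-\int_1^U\Delta(u)\frac{du}u.\tag{5}$$
By Lemma 10, $A(t)\le\kappa\ln t+O(1)$. Lemma 9 with $\psi(r)=\kappa-1/r$ now shows that every randomized schedule has $\inf_t\mathbb E[\lambda(t)]/t\le\kappa$. This means $R_{n,m}\ge\theta R^*$. If $\theta$ is an integer, Theorem 1 gives equality.

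**Strictness.** Assume for the rest of this proof that $\theta$ is not an integer.

**Lemma 11.** *There is $\gamma>0$, depending only on $n$ and $m$, such that every steep index $i$ of every problem $p$ satisfies*
$$\int_{x_{i-2}}^{x_i}\Delta(u)\frac{du}u\ge\gamma.$$

*Proof.* Choose $\varepsilon\in(0,1/3)$ with
$$(1-\varepsilon)\lceil\theta\rceil>\theta+7n\varepsilon.\tag{6}$$
For $j\in\{i-1,i\}$, let $I_j=((1-\varepsilon)x_j,x_j]$. As $z_j\ge3/5$, we have $x_{j-1}\le y_{j-1}\le\frac23x_j$. Hence $I_j\subseteq(x_{j-1},x_j]$. On $I_j$ we thus have $\sigma_p(u)=y_j$ and $u/\sigma_p(u)\ge2/5$.

Call $u\in I_j$ *balanced* if $\tau(u)$ and all the values $\sigma_q(u)$ lie strictly between $(1-\varepsilon)y_j$ and $(1+\varepsilon)y_j$. We claim that $\Delta(u)\ge\gamma'$ at every unbalanced level, for some $\gamma'=\gamma'(n,\varepsilon)>0$.

To see this, put $a_q=u/\sigma_q(u)$ and $a=u/\tau(u)$. The point $(a_1,\dots,a_n,a)$ lies in the compact subset of $[0,1]^{n+1}$ defined by
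$$a_p\ge2/5,\qquad a\le H(a_1,\dots,a_n).$$
Here $H$ is the harmonic mean, extended continuously by $0$ when a coordinate vanishes. On this set, the continuous function $\frac1n\sum_qa_q-a$ is nonnegative, and vanishes only when all coordinates are equal. Balance is the open condition that $|a_p-a|<\varepsilon a$ and $|a_p-a_q|<\varepsilon a_q$ for all $q$. It holds at every zero of the function, so the claim follows by compactness.

Suppose that both $v\in I_{i-1}$ and $u\in I_i$ are balanced. Let $J_q$ be the smallest record of problem $q$ that is at least $u$. Since $y_{i-1}\le\frac25y_i$,
$$\sigma_q(u)>(1-\varepsilon)y_i>(1+\varepsilon)y_{i-1}>\sigma_q(v).$$
Thus $J_q$ is not counted in $\sigma_q(v)$.

By the actual time $T_1=\theta\tau(v)$, the processors have supplied at most $n(1+\varepsilon)y_{i-1}$ units of work. The contracts counted in the sums $\sigma_q(v)$ have used at least $n(1-\varepsilon)y_{i-1}$. So the contracts $J_q$ together receive at most $2n\varepsilon y_i$ units before $T_1$.

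All of them end by $T_2=\theta\tau(u)$, and $T_2-T_1\le\theta(x_i+2\varepsilon y_i)$. Some processor runs at least $\lceil\theta\rceil$ of them. Using $\theta\le n$ and $y_i\le\frac53x_i$, we obtain
$$\lceil\theta\rceil(1-\varepsilon)x_i\le\theta(x_i+2\varepsilon y_i)+2n\varepsilon y_i\le(\theta+7n\varepsilon)x_i.$$
This contradicts (6). One of $I_{i-1}$ and $I_i$ therefore contains no balanced level. Each has logarithmic length at least $\varepsilon$, so $\gamma=\varepsilon\gamma'$ suffices. □

Let $M=\max_pM_p$. The intervals $(x_{i-2},x_i]$ of one problem cover each level at most twice. Therefore (5) and Lemmas 10 and 11 give both
$$A(t)\le\kappa\ln t-\frac{\gamma M}2+O(1)\qquad\text{and}\qquad A(t)\le\kappa_1\ln t+M+O(1).$$
Adding these with weights $2$ and $\gamma$ eliminates $M$, and gives
$$A(t)\le\kappa_2\ln t+O(1),\qquad\kappa_2=\frac{2\kappa+\gamma\kappa_1}{2+\gamma}<\kappa.$$
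The constant $\kappa_2$ depends only on $n$ and $m$. Lemma 9 yields $R_{n,m}\ge\theta/\kappa_2>\theta R^*$. □

### A.3 Proof of Proposition 4

For an exponential schedule of base $b$, the function $\ell/T$ is periodic in $\ln T$. By (2), its mean is $(b-1)^2/(b^{n+1}\ln b)\le1/E_n$. Averaging over $\ln T$ and applying bounded convergence, we find that every distribution over such schedules has $\inf_T\mathbb E[\ell]/T\le1/E_n$. The shifted exponential schedule with the best base attains this bound.

For $n\ge2$ and $B=b^n$, the strict inequality between the arithmetic and geometric means gives
$$\frac{b^{n+1}\ln b}{(b-1)^2}=n\,\frac{B^2\ln B}{(B-1)^2}\left(\frac{1+b+\dots+b^{n-1}}{n\,b^{(n-1)/2}}\right)^2>nR^*.$$
The left side tends to infinity as $b\to1$ or $b\to\infty$. Its minimum is thus attained, and $E_n>nR^*$.

Finally, (2) places $E_n$ between $\min_b\frac{b^n}{b-1}=\frac{n^n}{(n-1)^{n-1}}$ and $\min_b\frac{b^{n+1}}{b-1}=\frac{(n+1)^{n+1}}{n^n}$. Both are $(e+o(1))n$. □

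## B Supplementary Material for Section 3

### B.1 Proof of Theorem 5

For a deterministic schedule, put $L=\lambda(1)$ and $\delta=1-L$.

**Part (a).** The records of $p$ below $L$ cut $(0,L]$ into intervals $(a,a']$, which can accumulate only at $0$. On such an interval, $\sigma_p\ge a+a'$. Its integral there is at least $a'^2-a^2$, and summation gives $\int_0^L\sigma_p(u)\,du\ge L^2$. By Lemma 2,
$$\int_0^1\lambda(t)\,dt=\int_0^L(1-\tau(u))\,du\le L-L^2.\tag{7}$$
Take expectations, and use $\mathbb E[\lambda(t)]\ge t/R$ and $\mathbb E[L^2]\ge(\mathbb E[L])^2$. This gives
$$\frac1{2R}\le\frac1C-\frac1{C^2},$$
which is the first claim. With $\eta=1-1/C$, it reads $\eta\ge\frac1{2R}+\eta^2$. Hence $\eta\ge\frac1{2R}+\frac1{4R^2}$.

**Part (b).** Let $\|s\|$ be the distance from $s$ to the nearest multiple of $1/n$. On $[0,1]$, define
$$W(s)=s+\tfrac12\|s\|\,\mathbf 1[s\ge1/2].$$
This function is nondecreasing and right-continuous. It satisfies $W(0)=0$ and $\int_0^1W=\frac12+\frac1{16n}$.

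Fix $u\in(0,L]$, and put $s=1-\tau(u)$. Let $f$ be the fraction of problems with $\ell_p<L$ at normalized time $\tau(u)$. The work already completed gives $\tau(u)\ge(1-f)L+fu$.

Each of these $fn$ problems must still complete a contract of length at least $L$ by normalized time $1$. There is one processor, and a contract ends at $\tau(u)$, so none of these contracts starts before $\tau(u)$. Together, these facts give
$$fL\le s\le\delta+f(L-u).$$
We draw two consequences. First, $|s-f|\le\delta$, so $\|s\|\le\delta$. Second, $fu\le\delta$, so $su\le\delta u+\delta(L-u)\le\delta$. In particular, $s\ge1/2$ implies $u\le2\delta$. Combining these with (7),
$$\int_0^LW(1-\tau(u))\,du\le L\delta+\frac\delta2\cdot2\delta=\delta.$$
By Tonelli's theorem, the left side equals $\int_{(0,1]}\lambda(1-s)\,dW(s)$. Taking expectations,
$$1-\frac1C\ge\frac1R\int_{(0,1]}(1-s)\,dW(s)=\frac1R\int_0^1W(s)\,ds=\frac1{2R}+\frac1{16nR}.\qquad\square$$

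### B.2 Proof of Theorem 6

All times in this proof are normalized. A contract of length $x$ takes time $x/n$, and a round of $n$ such contracts takes time $x$. Set
$$c=\frac{n+1}{2n},\qquad r=\frac{R^2\ln R}{(R-1)^2},\qquad D=R-r-\frac2R.$$
For $R\ge8$, we have $r+2/R\le\frac{64}{49}\ln R+\frac14\le R/2$, so $D\ge R/2$. Define $\delta$ and $L=1-\delta$ by $\delta/L=c/D$. Then $\delta\le\delta/L\le2/R\le1/4$.

**The schedule.** Up to time $1$, we use one of the following types.

- *Type $0$, with probability $\pi_0=r/R$.* Run those rounds of the batch schedule with base $R$ that end by time $\delta$. Then immediately run one round that ends at time $1$.
- *Type $k\in\{1,\dots,n\}$, with probability $\pi_k=L/(nRv_k)$, where $v_k=\min\{n\delta/k,L\}$.* Give $n-k$ problems a contract of length $L$. Next give each of the other $k$ problems a contract of length $v_k$. Finally give each of these $k$ problems a contract of length $L$.
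- *With the remaining probability,* run one round of length $1$.

Type $k\ge1$ ends at time $L+kv_k/n\le1$. From time $1$ on, every type runs rounds of lengths $2,4,8,\dots$

The probabilities are valid. Indeed, $1/v_k=k/(n\delta)$, except for at most $n\delta/L$ values of $k$, for which $1/v_k=1/L$. Therefore
$$\sum_{k=1}^n\pi_k\le\frac{cL}{R\delta}+\frac\delta{RL}\le\frac DR+\frac2{R^2}=1-\pi_0.\tag{8}$$

**Robustness.** The batch schedule with base $R$ has $\mathbb E[\lambda(t)]=t/r$. Hence type $0$ contributes at least $\min\{t,\delta\}/R$ to $\mathbb E[\lambda(t)]$. This suffices for $t\le\delta$.

Let $t_k=1-kL/n$, so that $t_n=\delta$ and $t_0=1$. Type $k\ge1$ reaches level $v_k$ at time $(1-k/n)L+kv_k/n\le t_k$. From then on, it contributes at least $\pi_kv_k=L/(nR)$. For $t\in[t_k,t_{k-1})$, types $0$ and $k,\dots,n$ thus give
$$\mathbb E[\lambda(t)]\ge\frac\delta R+\frac{(n-k+1)L}{nR}=\frac{t_{k-1}}R\ge\frac tR.$$
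Every type has $\lambda(1)\ge L\ge3/4$, and its later rounds end at times $3,7,15,\dots$ So $\lambda(t)\ge t/4$ for all $t\ge1$. The schedule is therefore $R$-robust.

**Consistency.** In type $0$, the quantity $1-\lambda(1)$ is the start time of the round that ends at $1$. It is log-uniform on $[\delta/R,\delta]$, with mean $\delta(1-1/R)/\ln R$. Multiplying by $\pi_0$ gives $\delta/(R-1)$. Types $k\ge1$ have $1-\lambda(1)=\delta$. By (8),
$$1-\frac1C\le\frac{cL}R+\frac{\delta^2}{RL}+\frac\delta{R-1}=\frac cR+\frac{(1-c)\delta}R+O(R^{-3}).$$
Since $\delta\le c/D=c/R+O(R^{-2}\ln R)$ and $c(1-c)\le1/4$, the theorem follows. □

## C Supplementary Material for Section 4

The upper bounds in Theorem 8 follow from (2). For the lower bounds, let $V$ be the claimed optimal value, and put
$$\psi=\phi-V,\qquad\Psi(r)=\int_1^r\psi(s)\frac{ds}s.$$
As $V$ is an average of $\phi$, the function $\psi$ has a zero $r_0>1$. Let $K=-\Psi(r_0)$. For $1\le Q\le P$,
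$$\Psi(P)-\Psi(Q)\ge-K,\qquad\text{and}\qquad\Psi(P)-\Psi(Q)\ge0\ \text{ if }Q\ge r_0.\tag{9}$$
By Lemma 9, it suffices to prove (4) for a deterministic schedule with unbounded $\lambda$.

### C.1 Concave losses

Fix $t_0$ with $\lambda(t_0)>0$. Follow the quantity $\Psi(s/u)$ along the staircase $u=\lambda(s)$, including its vertical segments. Along a horizontal segment it changes by $\int\psi(s/u)\,ds/s$. Along a vertical segment, where $s=\tau(u)$, it changes by $-\int\psi(s/u)\,du/u$. Thus
$$\int_{t_0}^t\psi\!\left(\frac s{\lambda(s)}\right)\frac{ds}s=\int_{\lambda(t_0)}^{\lambda(t)}\psi\!\left(\frac{\tau(u)}u\right)\frac{du}u+\Psi\!\left(\frac t{\lambda(t)}\right)-\Psi\!\left(\frac{t_0}{\lambda(t_0)}\right).$$
We have $\Psi\ge-K$. Lemma 2, monotonicity and concavity give $\psi(\tau(u)/u)\ge\frac1n\sum_p\psi(\sigma_p(u)/u)$. It remains to show, for each problem $p$, that
$$F(U)=\int_{x_0}^U\psi\!\left(\frac{\sigma_p(u)}u\right)\frac{du}u$$
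is bounded below for $U\ge x_0$. We use the notation of Appendix A.1.

The interval $(x_{i-1},x_i]$ contributes $\Psi(y_i/x_{i-1})-\Psi(1/z_i)$. By (9), an incomplete last interval contributes at least $-K$, and intervals with $1/z_i>r_0$ contribute at least $0$. Hence we need only bound $F(x_N)$ for those $N\ge1$ with $1/z_N\le r_0$.

The function $g(s)=\Psi(e^s)$ is convex, because $g'(s)=\psi(e^s)$ is increasing. With $a_i=\ln(1/z_i)$,
$$F(x_N)=\sum_{i=1}^n{}\!\!\phantom{\Big|}\hspace{-1.9em}\phantom{\sum}\ \text{is given by}\quad F(x_N)=\sum_{i=1}^N\big(g(a_{i-1}+h_i)-g(a_i)\big).$$
The lists $(a_i)_{i=0}^N$ and $(h_i)_{i=0}^N$ are oppositely ordered, since $a_i$ decreases and $h_i$ increases with $z_i$. For $a\le a'$ and $h\ge h'$, convexity gives
$$g(a+h)+g(a'+h')\le g(a+h')+g(a'+h).$$
By repeated exchanges, pairing each $a_i$ with $h_i$ minimizes the sum over all pairings. In particular,
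$$g(a_N+h_0)+\sum_{i=1}^Ng(a_{i-1}+h_i)\ge\sum_{i=0}^Ng(a_i+h_i).$$
For $b_i=e^{h_i}$ we have $Q_1(b_i)=1/z_i$, and therefore
$$g(a_i+h_i)-g(a_i)=h_i\,(G_1(b_i)-V)\ge0.$$
It follows that $F(x_N)\ge g(a_0)-g(a_N+h_0)$. This is bounded below, because $a_N\in[0,\ln r_0]$. □

### C.2 Convex losses

Let $b$ minimize $G_n$. Put
$$Q^*=Q_n(b),\qquad P^*=bQ^*,\qquad d=P^*-Q^*=\frac{b^n}n,\qquad\mu=\psi(P^*)-\psi(Q^*)>0.$$

**Lemma 12.** *For all $1\le Q<P$,*
$$\Psi(P)-\Psi(Q)\ge\mu\left(\ln\big(n(P-Q)\big)-n\ln\frac PQ\right).$$

*Proof.* The function
$$\beta\mapsto\Psi(\beta Q_n(\beta))-\Psi(Q_n(\beta))=(G_n(\beta)-V)\ln\beta$$
is differentiable and nonnegative, and vanishes at $\beta=b$. Its derivative with respect to $\ln\beta$ is thus zero there. Since $b/(b-1)=P^*/d$, this says
$$\psi(P^*)\left(n+1-\frac{P^*}d\right)=\psi(Q^*)\left(n-\frac{P^*}d\right).$$
Equivalently, $\psi(P^*)=\mu(P^*/d-n)$. The affine function that agrees with $\psi$ at $Q^*$ and $P^*$ is therefore $\chi(r)=\mu(r/d-n)$.

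By convexity, $\psi-\chi$ is nonpositive on $[Q^*,P^*]$ and nonnegative elsewhere. Using $\Psi(P^*)=\Psi(Q^*)$, we get
$$\int_Q^P(\psi-\chi)\frac{dr}r\ge\int_{Q^*}^{P^*}(\psi-\chi)\frac{dr}r=-\mu(1-n\ln b).$$
Adding the integral of $\chi$ gives
$$\Psi(P)-\Psi(Q)\ge\mu\left(\frac{P-Q}d-1+n\ln b-n\ln\frac PQ\right).$$
The lemma follows from $x-1\ge\ln x$ and $b^n=nd$. □

Merge the records of all problems that are at least $1$ into a list $w_1\le w_2\le\cdots$, with multiplicity. Let $S$ be the sum of the other records, and put $Y_i=(S+w_1+\dots+w_i)/n$.

If $\lambda(s)>w_i$, then all records up to $w_i$ have been completed by normalized time $s$, and so have $n$ larger ones. Hence $s\ge Y_{i+n}$. It follows that $\lambda\le w_i$ on $[Y_{i+n-1},Y_{i+n})$, which we call interval $i$.

We replace $\lambda$ by $w_i$ on interval $i$, which can only lower the integrand in (4). We may then start the integral at $Y_n$, which changes it by a constant. Interval $i$ now contributes $\Psi(\bar P_i)-\Psi(\bar Q_i)$, where
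$$\bar Q_i=\frac{Y_{i+n-1}}{w_i}\ge1,\qquad\bar P_i=\frac{Y_{i+n}}{w_i},\qquad n(\bar P_i-\bar Q_i)=\frac{w_{i+n}}{w_i}.$$
If every interval meeting $[Y_n,t]$ has $\bar Q_i>r_0$, the integral is nonnegative. Otherwise, let $N+1$ be the last index among them with $\bar Q_{N+1}\le r_0$. By (9), this interval and the later ones together contribute at least $-K$. By Lemma 12, the first $N$ intervals contribute at least
$$\mu\sum_{i=1}^N\left(\ln\frac{w_{i+n}}{w_i}-n\ln\frac{Y_{i+n}}{Y_{i+n-1}}\right)=\mu\sum_{j=1}^n\left(\ln\frac{w_{N+j}}{Y_{N+n}}-\ln\frac{w_j}{Y_n}\right).$$
Here $w_{N+j}/Y_{N+n}\ge1/\bar Q_{N+1}\ge1/r_0$, and the terms $w_j/Y_n$ do not depend on $t$. This proves (4). □

### C.3 Strict separation

Consider an exponential schedule with base $b$ and $n\ge2$, and let $u$ be log-uniform on $[1,b^n]$. The records of each problem form a geometric sequence of ratio $b^n$. Hence $\mathbb E[\phi(\sigma_p(u)/u)]=G_1(b^n)$ for every $p$. The ratio $\tau(u)/u$ is log-uniform on $[Q_n(b),bQ_n(b)]$, so $\mathbb E[\phi(\tau(u)/u)]=G_n(b)$.

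For this schedule, Lemma 2 holds with equality, and the $n$ values $\sigma_p(u)$ are distinct. Jensen's inequality gives $G_n(b)>G_1(b^n)$ if $\phi$ is strictly concave, and $G_n(b)<G_1(b^n)$ if $\phi$ is strictly convex. Since both minima are attained, this proves the last assertion of Theorem 8. □
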